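# Optimality of Leaky Equilibrium Propagation in Partially Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed point recurrent network with symmetric weights, the temporal derivatives in the second phase of Equilibrium Propagation coincide with the error derivatives of Recurrent Backpropagation. When reciprocal weights are only correlated, the two processes differ. We ask how much of the error derivatives can still be read from the network's own activity, and how to read it.

We answer both questions for wide nonlinear networks whose Gaussian weights have reciprocal correlation $\tau$. A single second phase, corrected by a term local to each neuron, is optimal at every moment: no procedure that runs a network of $n$ neurons for $o(n)$ steps does asymptotically better. For the gradient itself, the correction is an explicit additional leak. It raises the cosine with the true gradient from $\mathbb E[\tau^N]$ to $\mathbb E[\tau^{2N}]^{1/2}$, where $N$ is the number of synapses crossed by the error signal and has an explicit law. In a linear network with one recurrent layer, the optimum is ordinary Equilibrium Propagation averaged over a random halting time.

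## 1 Introduction

Backpropagation multiplies error signals by transposed weight matrices, which a biological or physical network does not have at its disposal. Hinton and McClelland (1988) suggested that changes of neural activity could carry these signals instead. Scellier and Bengio (2017b) proved this for networks with an energy function, by identifying the second phase of Equilibrium Propagation with that of Recurrent Backpropagation at every moment. Ernoult et al. (2019) obtained a discrete-time version. Both results need symmetric weights. In cortex, reciprocal connections are more frequent than chance but far from symmetric (Song et al., 2005). It is then natural to treat the temporal derivatives as an imperfect code for the error derivatives, and to look for the best decoder.

In section 2 we describe partially symmetric networks and define what can be computed by running them. In sections 3 and 4 we recall the two algorithms and discuss earlier work on asymmetric weights.

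Section 5 contains the main results. Theorem 1 gives a second phase whose temporal derivatives are the best possible estimates of the error derivatives. Theorem 2 shows that an additional leak yields the best possible estimate of the gradient. Theorem 3 computes its accuracy in each layer, together with that of ordinary Equilibrium Propagation. To our knowledge, neither an optimal method nor a matching bound over all methods was known in this setting.

In section 6 we return to the correspondence between halting the second phase and truncating Recurrent Backpropagation. With symmetric weights, halting early trades accuracy for time. With partially symmetric weights it can improve both.

## 2 Machine Learning Setting

The state $s\in\mathbb R^n$ follows the leaky integrator dynamics of Hopfield (1984), with untied weights as in Scellier et al. (2018):

$$\frac{ds}{dt}=W\rho(s)+x-s. \tag{1}$$

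The activation $\rho$ acts elementwise. The vector $x$ collects the biases and the currents coming from the clamped input. The prediction is $U\rho(s)$, where $U$ has a fixed number of rows. It is compared with the target by a fixed $C^2$ function $\ell$. The *cost* and the *output error* are

$$C(s)=\ell(U\rho(s)),\qquad \delta(s)=U^T\nabla\ell(U\rho(s)). \tag{2}$$

The *free fixed point* $s^0$ is the limit of the iteration $s\leftarrow W\rho(s)+x$ started at $0$. We write

$$D=\operatorname{diag}(\rho'(s^0)),\qquad \delta=\delta(s^0).$$

The objective is $J=C(s^0)$. With $\overline g=\partial J/\partial x$ we have $\partial J/\partial W_{ij}=\overline g_i\,\rho(s^0_j)$, so it is enough to estimate $\overline g$.

### 2.1 Partially Symmetric Weights

The neurons are split into a fixed number of layers $a=0,1,\dots$, numbered from the output. Layer $a$ has $n_a$ neurons, and $\Pi_a$ is the projection on its coordinates. Fix $\tau\in(0,1]$ and constants $\sigma_{ab}=\sigma_{ba}\ge0$. The weights are

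$$W=\sum_{a,b}\sigma_{ab}\,\Pi_aX\Pi_b. \tag{3}$$

Here $X$ is an *elliptic* Gaussian matrix. Its pairs $(X_{ij},X_{ji})$, $i<j$, are centered, with variances $1/n$ and correlation $\tau$. Its diagonal entries are centered with variance $(1+\tau)/n$. These pairs and diagonal entries are mutually independent. The value $\tau=1$ gives symmetric weights.

We make three assumptions.

1. The derivative $\rho'$ is Lipschitz with $0\le\rho'\le1$. The vector $x$ is deterministic with $\|x\|=O(\sqrt n)$.
2. There is a constant $\sigma>0$ with $(1+\tau)\sigma<1$ such that $\sum_b\sigma_{ab}^2n_b/n\le\sigma^2$ for every $a$.
3. The matrix $U$ is independent of $X$, its rows are unit vectors supported on layer $0$, and $\|\mathbb E[U^TU]\|=O(1/n)$.

For one linear layer, the second assumption covers the whole stable regime (Sommers et al., 1988). When $n_0$ is proportional to $n$, the third holds for a random dense readout, and also for output neurons picked at random in layer $0$. Lemma 3 checks that $s^0$ exists and is a stable equilibrium of Eq. 1 with high probability.

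All limits are taken as $n\to\infty$. We write $A\approx A'$ when $\|A-A'\|\to0$ in probability, using the Euclidean norm for vectors and the operator norm for matrices. The symbols $o_P$ and $O_P$ have their usual meaning.

### 2.2 Accessible Vectors

The network uses its weights only by sending a vector of activities through them. We therefore consider *procedures* that choose a vector $v_1$, observe $Wv_1$, choose $v_2$, observe $Wv_2$, and so on. A procedure knows everything about the model except $X$. It may use independent randomness and arbitrary measurable computations.

A random vector is *accessible* if it is the output of a procedure that makes $o(n)$ such products. It is *nearly accessible* if it differs from an accessible vector by $o_P(1)$.

This covers any experiment of $o(n)$ discrete time steps in which neurons are nudged, clamped or perturbed, adaptively and with any strength, and all activities are recorded exactly. Some limit on the number of steps is necessary, since $n$ products reveal $W$.

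## 3 Recurrent Back-Propagation

Let $L(s,t)$ be the *projected cost* of Scellier and Bengio (2017b), that is, the cost reached from $s$ after following Eq. 1 for a duration $t$. Their *process of error derivatives* is $\overline S_t=\frac{\partial L}{\partial s}(s^0,t)$ and $\overline\Theta_t=\frac{\partial L}{\partial x}(s^0,t)$. Linearizing Eq. 1 at $s^0$ gives

$$\overline S_t=De^{t(W^TD-I)}\delta,\qquad \overline\Theta_t=\int_0^t\overline S_v\,dv,\qquad \overline g=D(I-W^TD)^{-1}\delta. \tag{4}$$

Recurrent Backpropagation (Almeida, 1987; Pineda, 1987) computes these quantities in a side network with weights $W^T$. Its truncated version returns $\overline\Theta_t$ in place of $\overline g=\overline\Theta_\infty$.

## 4 Equilibrium Propagation

The second phase of Equilibrium Propagation (Scellier and Bengio, 2017a) starts at $s^0$ and follows

$$\frac{ds}{dt}=W\rho(s)+x-s-\beta\,\delta(s). \tag{5}$$

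For this neuron model we take the *process of temporal derivatives* to be $\widetilde S_t=-\lim_{\beta\to0}\frac1\beta\frac{d}{dt}\rho(s_t)$. Its integral $\widetilde\Theta_t$ is the estimate of the gradient obtained by halting at time $t$, and $\widetilde g=\widetilde\Theta_\infty$ is the estimate at convergence:

$$\widetilde S_t=De^{t(WD-I)}\delta,\qquad \widetilde\Theta_t=\int_0^t\widetilde S_v\,dv,\qquad \widetilde g=D(I-WD)^{-1}\delta. \tag{6}$$

Eq. 4 and Eq. 6 agree when $W=W^T$.

Scellier et al. (2018) traced the discrepancy in the general case to the transposition of the Jacobian. Laborieux and Zenke (2024) expanded it to first order in the antisymmetric part. They observed in simulations that alignment deteriorates with asymmetry and depth, and they proposed a penalty that makes the Jacobian more symmetric during training. Scurria et al. (2026) restore the exact gradient with a force proportional to the antisymmetric part of the Jacobian, which involves $W^T$.

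In numerical linear algebra, several tasks are known to require order $n$ products in the worst case when the transpose is unavailable (Dereziński et al., 2026; Halikias et al., 2026). None of these results determines the accuracy attainable at a given degree of symmetry.

## 5 Temporal Derivatives Code for the Accessible Part of Error Derivatives

### 5.1 Corrected Second Phase

A perturbation of a neuron returns to it through the reciprocal connections. We first describe this echo. For a diagonal matrix $\Lambda$, put

$$\mathcal V[\Lambda]=\sum_{a,b}\sigma_{ab}^2\,\frac{\operatorname{tr}(\Pi_b\Lambda)}{n}\,\Pi_a, \tag{7}$$

so that $\|\mathcal V[\Lambda]\|\le\sigma^2\|\Lambda\|$. Let $m\in(0,1)$ be the solution of $1/m+\tau m=1/\sigma$. For complex $|z|\ge1$, define diagonal matrices $G(z)$ and $\omega(z)$ by the Dyson equation

$$G=(z-\tau\omega D)^{-1},\qquad \omega=\mathcal V[DG]. \tag{8}$$

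Equations of this kind are standard for elliptic matrices; see Erdős et al. (2019), who use them to study linear networks.

Since $1-\tau\sigma m=\sigma/m$, the map $G\mapsto(z-\tau\mathcal V[DG]D)^{-1}$ preserves the ball $\|G\|\le m/\sigma$. It is a contraction there, with constant $\tau m^2$. So Eq. 8 has a unique solution in this ball. The solution is Lipschitz in $D$, continuous for $|z|\ge1$, analytic for $|z|>1$, and $O(1/z)$ at infinity. For real $z\ge1$ we have $G>0$ and $0\le\omega\le\sigma m$.

Let $\Omega_t$ be the function whose Laplace transform is $\lambda\mapsto\omega(1+\lambda)$. It consists of one scalar kernel per layer. The *corrected second phase* starts at $s^0$ and follows

$$\begin{aligned}\frac{ds}{dt}={}&\tau\,(W\rho(s)+x-s)-(1-\tau)(s-s^0)\\&+\tau(1-\tau^2)\int_0^t\Omega_{t-v}\,\big(\rho(s_v)-\rho(s^0)\big)\,dv-\beta\,\delta(s).\end{aligned} \tag{9}$$

The new terms involve only each neuron's own activity. Let $\widehat S_t=-\lim_{\beta\to0}\frac1\beta\frac d{dt}\rho(s_t)$ along Eq. 9, and let $\widehat\Theta_t=\int_0^t\widehat S_v\,dv$.

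**Theorem 1 (Temporal Derivatives as Best Estimates).** *Fix $t\ge0$. The vector $\widehat S_t$ is nearly accessible. Every accessible $u$ with $\|u\|=O_P(1)$ satisfies*

$$\langle u,\overline S_t-\widehat S_t\rangle\approx0, \tag{10}$$

*and consequently*

$$\|u-\overline S_t\|^2\approx\|\widehat S_t-\overline S_t\|^2+\|u-\widehat S_t\|^2. \tag{11}$$

*The same statements hold for $\widehat\Theta_t$ and $\overline\Theta_t$.*

The proof is in Appendix C. By Eq. 10, the part of the error derivative that Eq. 9 misses is orthogonal to everything the network can compute in $o(n)$ steps. By Eq. 11, no procedure is more accurate, and one that is equally accurate returns the same vector up to $o_P(1)$. For $\tau=1$, Eq. 9 reduces to Eq. 5 and nothing is missed.

### 5.2 Leaky Equilibrium Propagation

If only the gradient is wanted, the memory term is unnecessary. Consider Eq. 5 with an additional leak towards the free fixed point:

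$$\frac{ds}{dt}=W\rho(s)+x-s-\gamma\,(s-s^0)-\beta\,\delta(s),\qquad \gamma=\frac{1-\tau}{\tau}\Big(I-\tau(1+\tau)\,\omega(1)D\Big). \tag{12}$$

The matrix $\gamma$ is diagonal, with entries between $(1-\tau)^2/\tau$ and $(1-\tau)/\tau$.

**Theorem 2 (Leaky Equilibrium Propagation).** *With high probability, for all sufficiently small $\beta$, the solution of Eq. 12 started at $s^0$ converges to a fixed point $s^\beta$. The vector*

$$\widehat g=-\lim_{\beta\to0}\frac{\rho(s^\beta)-\rho(s^0)}{\tau\beta} \tag{13}$$

*is nearly accessible. Eq. 10 and Eq. 11 hold with $\widehat g$ and $\overline g$ in place of $\widehat S_t$ and $\overline S_t$.*

The proof is also in Appendix C. Since $\Pi_au$ is accessible whenever $u$ is, the estimate $\widehat g$ is optimal in every layer simultaneously.

### 5.3 Alignment with the Gradient

Define a nonnegative matrix $B$ and a vector $r$, both indexed by the layers:

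$$B_{ab}=\sigma_{ab}^2\,\frac{\operatorname{tr}\big(\Pi_aD^2G(1)^2\big)}{n},\qquad r_a=\|\Pi_aDG(1)\delta\|^2. \tag{14}$$

The column sums of $B$ are at most $m^2<1$. Hence $Z_a=\sum_{k\ge0}(B^kr)_a$ is finite. When $Z_a>0$, let $N_a$ be an integer random variable with

$$\mathbb P(N_a=k)=(B^kr)_a/Z_a. \tag{15}$$

One can think of $N_a$ as the number of synapses that the error signal crosses on its way to layer $a$, not counting echoes. Expectations involving $N_a$ refer to this law, for the given network. We write $\cos_a(u,u')$ for the cosine between $\Pi_au$ and $\Pi_au'$.

**Theorem 3 (Exact Alignments).** *Suppose that $1/Z_a=O_P(1)$. Then*

$$\cos_a(\widetilde g,\overline g)\approx\mathbb E\big[\tau^{N_a}\big],\qquad \cos_a(\widehat g,\overline g)\approx\mathbb E\big[\tau^{2N_a}\big]^{1/2}. \tag{16}$$

*Every accessible $u$ with $\Pi_au\ne0$ satisfies $\cos_a(u,\overline g)\le\mathbb E[\tau^{2N_a}]^{1/2}+o_P(1)$.*

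Theorem 3 is proved in Appendix D. The two cosines are the $L^1$ and $L^2$ norms of the same random variable. The second is strictly larger unless $\tau=1$ or $N_a$ is constant.

The proof suggests the following picture. The error signal splits into orthogonal components according to the number $k$ of synapses crossed. Using $W$ instead of $W^T$ leaves a correlation $\tau^k$ with the correct component. Ordinary Equilibrium Propagation gives every component the weight $1$, whereas the best weight is $\tau^k$. Scaling $W$ by $\tau$ produces these weights, but it also damps the echoes, which are the same for $W$ and $W^T$ and should be kept. The memory term in Eq. 9 restores them.

Consider a chain of layers, where $\sigma_{ab}=0$ unless $|a-b|=1$. Then $N_a\ge a$, so **no procedure achieves an asymptotic cosine above $\tau^a$ in layer $a$**. The loss of alignment with depth is therefore unavoidable.

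Ordinary Equilibrium Propagation nevertheless loses alignment at a suboptimal rate. If $B_{ab}\ge B_{\min}$ for all adjacent layers, we show in Appendix D that, for $a\ge1$,

$$\frac{\mathbb E[\tau^{2N_a}]^{1/2}}{\mathbb E[\tau^{N_a}]}\ge\Big(1+B_{\min}^2(1-m^2)^2(1-\tau^2)^2\Big)^{(a-1)/2}. \tag{17}$$

For example, take equal widths, $\sigma_{ab}^2n_b/n=\sigma^2/2$ for adjacent layers, and $\inf\rho'>0$. Since $G(1)\ge I$, we may use $B_{\min}=\sigma^2(\inf\rho')^2/2$ whatever the number of layers. For $\tau<1$, the leak then improves the cosine by a factor exponential in the depth.

## 6 Halting the Second Phase

In this section the network has a single layer, $W=\sigma X$, and $\rho(s)=s$. Then $\gamma$ is a scalar, and so is

$$\Omega_t=\sigma^2e^{-t}\sum_{j\ge0}\frac{(\tau\sigma^2t^2)^j}{j!\,(j+1)!}.$$

We show that the optimal estimates can be read from the *unmodified* second phase.

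Consider a random clock $Y$, independent of the network and started at $0$. It advances at speed $1/\tau$. It also jumps forward by an amount in $[y,y+dy]$ at rate $(1-\tau^2)\Omega_y\,dy$, and jumps to $+\infty$ at rate $\gamma$. Let $\zeta_t\le\tau t$ be the time at which the clock passes $t$.

**Theorem 4 (Random Halting).** *For every $t\ge0$, with the expectation taken over the clock only,*

$$\widehat\Theta_t=\frac1\tau\,\mathbb E\big[\widetilde\Theta_{\zeta_t}\big]. \tag{18}$$

*Moreover, with high probability,*

$$\widehat g=\frac1\tau\int_0^\infty e^{-\gamma t}\,\widetilde S_t\,dt. \tag{19}$$

Theorem 4 is proved in Appendix E. For $\tau=1$ we have $\zeta_t=t$, and we recover the correspondence of Scellier and Bengio (2017b) between halting and truncation. For $\tau<1$, the best estimate of Truncated Recurrent Backpropagation comes from averaging over earlier halting times. By Eq. 19, a synapse obtains the best estimate of the full gradient by integrating temporal derivatives with an exponentially fading plasticity.

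Here $B=m^2$, so the law in Eq. 15 is geometric. Under the hypothesis of Theorem 3,

$$\cos(\widetilde g,\overline g)\approx\frac{1-m^2}{1-\tau m^2},\qquad \cos(\widehat g,\overline g)\approx\sqrt{\frac{1-m^2}{1-\tau^2m^2}}. \tag{20}$$

Fix $\tau<1$ and let $\sigma$ approach the edge of stability, so that $m\to1$. Waiting for convergence takes longer and longer, and gives a cosine of order $1-m^2$. Eq. 19 gives a cosine of order $\sqrt{1-m^2}$, and its time constant $1/\gamma$ never exceeds $\tau/(1-\tau)^2$.

## 7 Conclusion

The equivalence of Equilibrium Propagation and Recurrent Backpropagation has a sharp counterpart under partial symmetry. After a local correction, the temporal derivatives equal the part of the error derivatives that can be obtained without a side network. For the gradient, the correction is a leak. Further phases, stronger nudges and more elaborate decoders bring no improvement until the number of steps is proportional to the number of neurons.

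These results concern Gaussian weights, as found at initialization, with a fixed number of layers and outputs. They do not cover the correlations created by prolonged training, or mechanisms that read individual weights. The optimal leak also requires $\tau$ and one average per layer to be known. It would be interesting to find out whether a network can tune this leak by itself, and whether the gain persists during learning.

# Appendix

## A Accessible Vectors - Preliminary Results

Put $\kappa_0=(1+\tau)\sigma$, fix $\kappa\in(\kappa_0,1)$, and let $k_n=\lceil\log^2n\rceil$. We write $|M|_2=\|M\|_F/\sqrt n$ for the normalized Frobenius norm.

We use two standard facts, which follow from scalar concentration and a net argument (see Vershynin, 2018, chapter 4).

- **(F1)** A $q\times q$ matrix with independent centered Gaussian entries of variance at most $2/n$ has norm $o_P(1)$ if $q=o(n)$. If $q=n$, its norm is bounded by a constant with high probability.
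- **(F2)** Let $H$ be an $n\times q$ matrix with independent $\mathcal N(0,1/n)$ entries, where $q=o(n)$. If $\Lambda$ is a bounded diagonal matrix independent of $H$, then $H^T\Lambda H\approx\frac{\operatorname{tr}\Lambda}{n}I_q$.

Applying (F1) to the two triangular parts of $X$ shows that $\|X\|$ and $\|W\|$ are bounded with high probability.

From now on procedures may query $X$ itself. This only strengthens them, since a product with $W$ costs one query per layer. What a procedure knows before its first query is a $\sigma$-field $\mathcal G$ independent of $X$.

We split each query into its layer components and orthonormalize. A redundant query is replaced by a new unit vector. We may thus assume that there are exactly $q=o(n)$ orthonormal queries $v_1,\dots,v_q$, each supported on one layer. The projection $P$ on their span then commutes with every $\Pi_a$.

The next lemma uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Its conclusion is a finite-dimensional analogue of the creation operator models of free probability (Voiculescu et al., 1992).

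**Lemma 1.** *For every procedure with $o(n)$ queries there is a random matrix $\Gamma$ such that*

$$WP\approx(\Gamma+\tau\Gamma^T)P,\qquad \Gamma^T\Lambda\Gamma\approx\mathcal V[\Lambda]P,\qquad \Gamma^Tf\approx0. \tag{21}$$

*Here $\Lambda$ is any bounded $\mathcal G$-measurable diagonal matrix, and $f$ is any $\mathcal G$-measurable vector of norm $O_P(1)$. In particular $\|\Gamma\|\le\sigma+o_P(1)$ and $\|WP\|\le\kappa_0+o_P(1)$.*

*Proof.* Let $P_k$ project on the span of $v_1,\dots,v_k$, and let $Q_k=I-P_k$. Let $\mathcal F_k$ be generated by $\mathcal G$ and $Xv_1,\dots,Xv_k$. We claim that, given $\mathcal F_k$, the matrices

$$Q_kXQ_k\qquad\text{and}\qquad P_k(X-\tau X^T)Q_k \tag{22}$$

are independent. In orthonormal bases of the relevant subspaces, the first is elliptic with the same variances as $X$, and the second has independent $\mathcal N(0,(1-\tau^2)/n)$ entries.

This is true for $k=0$. Assume it for $k-1$ and condition on $\mathcal F_{k-1}$. The elliptic law is orthogonally invariant, so we may take $v_k$ as a basis vector. Since $P_{k-1}X^T$ is known, observing $Xv_k$ amounts to observing the $v_k$-columns of the two matrices at step $k-1$. What remains consists of the other columns of the second matrix, the block $Q_kXQ_k$, and the row $v_k^T(X-\tau X^T)Q_k$. These Gaussian variables are uncorrelated with each other and with the observed columns. The entries of the row are independent with variance $(1-\tau^2)/n$. This proves the claim.

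Let $\eta_1,\dots,\eta_q$ be auxiliary independent $\mathcal N(0,I/n)$ vectors, and put

$$\xi_k=Q_kXv_k+P_k\eta_k,\qquad \Xi=\sum_k\xi_kv_k^T.$$

Given $\mathcal F_{k-1}$ and $\eta_1,\dots,\eta_{k-1}$, the vector $\xi_k$ has law $\mathcal N(0,I/n)$. So the $\xi_k$ are independent of each other and of $\mathcal G$. By (F2) and a second moment bound,

$$\Xi^T\Lambda\Xi\approx\tfrac{\operatorname{tr}\Lambda}{n}P,\qquad \Xi^Tf\approx0. \tag{23}$$

Define upper triangular $q\times q$ matrices $T$ and $T'$ by

$$T_{jk}=\langle v_j,Xv_k\rangle-\tau\langle v_k,Xv_j\rangle\ \ (j<k),\qquad T_{kk}=\langle v_k,Xv_k\rangle,\qquad T'_{jk}=\langle v_j,\eta_k\rangle\ \ (j\le k).$$

Each has independent centered Gaussian entries of variance at most $2/n$. For $T$, this follows from the claim, column by column.

The product $\langle\xi_j,v_k\rangle$ equals $\langle v_k,Xv_j\rangle$ for $j<k$, and $\langle v_k,\eta_j\rangle$ for $j\ge k$. Therefore

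$$(X-\Xi-\tau\Xi^T)v_k=\sum_j\big(T_{jk}-T'_{jk}-\tau T'_{kj}\big)v_j.$$

By (F1), $XP\approx(\Xi+\tau\Xi^T)P$.

Now set $\Gamma=\sum_{a,b}\sigma_{ab}\Pi_a\Xi\Pi_b$. Eq. 21 follows from the last relation and Eq. 23, because $\sigma_{ab}=\sigma_{ba}$ and $P$ commutes with the $\Pi_a$. The choice $\Lambda=I$ gives the norm bounds. ∎

**Lemma 2.** *Let $M=\Lambda_1+W\Lambda_2$, where $\Lambda_1,\Lambda_2$ are accessible diagonal matrices with $\|\Lambda_1\|+\kappa_0\|\Lambda_2\|\le\kappa_0$. Let $u$ be accessible. With high probability, for all $k\ge0$,*

$$\|M^ku\|\le\kappa^k\|u\|,\qquad |M^k|_2\le2\kappa^k,\qquad \|M^k\|\le2\sqrt n\,\kappa^k.$$

*Proof.* Fix $\kappa_1\in(\kappa_0,\kappa)$. Extend the procedure by querying $\Lambda_2M^ku$ for $k<k_n$. By Lemma 1, with high probability $\|M^ku\|\le\kappa_1^k\|u\|$ for all $k\le k_n$.

Apply this to an independent vector $\eta\sim\mathcal N(0,I)$. With high probability over $M$, the event

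$$\|M^k\eta\|^2\le2n\kappa_1^{2k}\quad\text{for all }k\le k_n$$

has conditional probability above $11/12$. For each $k$, the Paley–Zygmund inequality gives $\|M^k\eta\|^2\ge\frac12\|M^k\|_F^2$ with conditional probability at least $1/12$. The two events intersect, so $|M^k|_2\le2\kappa_1^k$ for $k\le k_n$.

In particular $\|M^{k_n}\|\le2\sqrt n\,\kappa_1^{k_n}\le\kappa^{k_n}$ for large $n$. Writing $k=jk_n+i$ with $0\le i<k_n$ extends the bounds to all $k$. ∎

## B The First Phase - Preliminary Results

Let $\Phi(s)=W\rho(s)+x$, and let $s'$ be the $k_n$-th iterate of $\Phi$ started at $0$. Put $D'=\operatorname{diag}(\rho'(s'))$ and $\delta'=\delta(s')$. All three are accessible.

**Lemma 3.** *With high probability $s^0$ exists, $\|s^0-s'\|\le n^{-3}$, and $WD$ has spectral radius less than $1$.*

*Proof.* Run the iteration for $k_n+1$ steps. Differences of successive firing rate vectors lie in the span of the queries. Since $\rho$ is 1-Lipschitz, Lemma 1 gives $\|\Phi(s')-s'\|\le\kappa^{k_n}O(\sqrt n)$. This decays faster than any power of $n$.

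By Lemma 2, the norm $\|v\|_*=\sup_k\kappa^{-k}\|(WD')^kv\|$ satisfies $\|v\|\le\|v\|_*\le2\sqrt n\|v\|$. In this norm $WD'$ has operator norm at most $\kappa$. As $\rho'$ is Lipschitz, the Jacobian of $\Phi$ has operator norm at most $\kappa+O(n^{-1/2})$ on the ball $\|s-s'\|_*\le1/n$. So $\Phi$ maps this ball into itself and is a contraction there. All three statements follow. ∎

For $\alpha\in\{\tau,1\}$ define

$$\begin{gathered}M_\alpha(z)=\alpha WD+\tau(1-\alpha^2)\,\omega(z)D,\\ g_\alpha(z)=D(z-M_\alpha(z))^{-1}\delta,\qquad \overline g(z)=D(z-W^TD)^{-1}\delta.\end{gathered} \tag{24}$$

For real $z\ge1$, the matrix $M_\alpha(z)$ satisfies the norm condition of Lemma 2. This is clear for $\alpha=1$. For $\alpha=\tau$ it follows from

$$\tau(1-\tau^2)\sigma+\tau\kappa_0=\tau(2-\tau)\kappa_0\le\kappa_0.$$

The next lemma removes the dependence of $D$ and $\delta$ on the weights.

**Lemma 4.** *Fix a real $z\ge1$ and an accessible $u$. With high probability $M_\alpha(z)$ has spectral radius less than $1$, and $g_\alpha(z)$ is nearly accessible. Moreover, there are a $\sigma$-field $\mathcal G'$ and an elliptic matrix $X'$ independent of $\mathcal G'$ with the following properties.*

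1. *$D'$ and $\delta'$ are $\mathcal G'$-measurable, and $u$ is accessible from $\mathcal G'$ by queries to $X'$.*
2. *Let $W'$ be built from $X'$ by Eq. 3. The vectors in Eq. 24 have norm $O_P(1)$, and they change by $o_P(1)$ when $(W,D,\delta)$ is replaced by $(W',D',\delta')$, including in Eq. 8.*

*Proof.* Let $Q$ project on the orthogonal complement of the $O(k_n)$ queries that compute $s'$. These queries do not use $U$. Let $\mathcal G'$ be generated by their answers, by $X-QXQ$, by $U$, and by the randomness of the procedure that computes $u$. By the claim around Eq. 22, the block $QXQ$ is still elliptic given $\mathcal G'$.

With an independent copy $X''$ of $X$, set

$$X'=QXQ+(X''-QX''Q).$$

Given $\mathcal G'$, this matrix has the elliptic law, so it is independent of $\mathcal G'$. Since $X=QX'Q+(X-QXQ)$, a query to $X$ costs one query to $X'$. This proves the first property.

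Let $M$ be the matrix $M_\alpha(z)$ built from $(W,D')$. By Lemma 2, its resolvent has norm $O(\sqrt n)$ on and outside the unit circle. By Lemma 3, $\|M_\alpha(z)-M\|=O(n^{-3})$. Hence $M_\alpha(z)$ has no eigenvalue in that region, and the two resolvents differ by $O(n^{-2})$ there.

Let $M'$ be built from $(W',D')$. The matrix $W-W'$ has rank $O(k_n)$ and bounded norm, so $|M^k-M'^k|_2=o_P(1)$ for each fixed $k$. By Lemma 2 these terms are bounded by $4\kappa^k$ with high probability. Summing the Neumann series, the matrix $D(z-M_\alpha(z))^{-1}$ is bounded in $|\cdot|_2$ and changes by $o_P(1)$ in this norm. The same holds for $D(z-W^TD)^{-1}$, which is the transpose of $D(z-WD)^{-1}$.

All these matrices are independent of $U$. For any matrix $R$ independent of $U$, the third assumption gives

$$\mathbb E\big[\|RU^T\|_F^2\,\big|\,R\big]\le O(1)\,|R|_2^2.$$

The same assumption gives $U\rho(s')=O_P(1)$, since $\|\rho(s')\|=O_P(\sqrt n)$. Thus $\delta=U^Tc$ and $\delta'=U^Tc'$, with $c\approx c'$ and $\|c'\|=O_P(1)$. The second property follows.

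The same estimates and Lemma 2 give $g_\alpha(z)\approx D'\sum_{k<k_n}z^{-k-1}M^k\delta'$, which is accessible. ∎

## C Temporal Derivatives as Best Estimates - Proof

**Lemma 5.** *For every fixed real $z\ge1$ and every accessible $u$ with $\|u\|\le1$, we have $\langle u,\overline g(z)-g_\tau(z)\rangle\approx0$.*

*Proof.* By Lemma 4 we may assume that $D$ and $\delta$ are $\mathcal G$-measurable, and hence so are $G=G(z)$ and $\omega=\omega(z)$. Define

$$h_{-1}=0,\qquad h_0=G\delta,\qquad h_{k+1}=G\big(WDh_k-\tau\omega Dh_{k-1}\big). \tag{25}$$

This is a linear approximate message passing iteration of the elliptic type studied by Gueddari et al. (2024). Such iterations are known to be optimal among first order methods in other estimation problems (Celentano et al., 2020). For one linear layer, the $h_k$ are given by Chebyshev polynomials, and the weights $\tau^k$ used below are those of the free Ornstein–Uhlenbeck semigroup (Biane, 1997).

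Fix an integer $K$. We write $\epsilon_K$ for any quantity of norm at most $c\,m^K\|\delta\|+o_P(1)$, with $c$ independent of $K$ and $n$. Put

$$w=D\sum_{k<k_n}z^{-k-1}(WD)^ku.$$

By Lemma 2, $w\approx D(z-WD)^{-1}u$, and $\|w\|\le1/(1-\kappa)$ with high probability. Extend the procedure so that $w$ and $Dh_0,\dots,Dh_K$ are queried, and apply Lemma 1 to the extended procedure.

*Step 1: the action of $\Gamma$.* We claim that for $0\le k\le K$ and every bounded $\mathcal G$-measurable diagonal $\Lambda$,

$$\Gamma^T\Lambda h_k\approx\mathcal V[\Lambda G]\,Dh_{k-1},\qquad h_{k+1}\approx G\,\Gamma Dh_k. \tag{26}$$

For $k=0$, the first relation is the third part of Eq. 21. The first relation at step $k$, with $\Lambda=D$, gives

$$WDh_k\approx\Gamma Dh_k+\tau\omega Dh_{k-1}.$$

By Eq. 25 this is the second relation at step $k$. That relation in turn gives

$$\Gamma^T\Lambda h_{k+1}\approx\Gamma^T\Lambda G\,\Gamma Dh_k\approx\mathcal V[\Lambda G]\,Dh_k.$$

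This completes the induction, and shows that the first relation also holds for $k=K+1$.

*Step 2: inner products.* For $1\le k\le K+1$ and $0\le l\le K+1$, Eq. 26 gives

$$\langle h_k,\Lambda h_l\rangle\approx\langle Dh_{k-1},\Gamma^TG\Lambda h_l\rangle\approx\langle Dh_{k-1},\mathcal V[\Lambda G^2]\,Dh_{l-1}\rangle. \tag{27}$$

Since $h_{-1}=0$ and $\|\mathcal V[G^2]\|\le m^2$, iterating yields

$$\langle h_k,\Lambda h_l\rangle\approx0\quad(k\ne l),\qquad \|h_k\|\le m^k\|G\delta\|+o_P(1). \tag{28}$$

*Step 3: expansion of $g_\alpha$.* Let $y_\alpha=\sum_{k=0}^K\alpha^kh_k$. Eq. 25 reads $WDh_k=G^{-1}h_{k+1}+\tau\omega Dh_{k-1}$. Multiply by $\alpha^{k+1}$, sum over $k\le K$, and use $G^{-1}=z-\tau\omega D$. We obtain the exact identity

$$(z-M_\alpha(z))\,y_\alpha=\delta-\alpha^{K+1}G^{-1}h_{K+1}+\tau\alpha^{K+2}\omega Dh_K.$$

The last two terms are accessible, and they are of type $\epsilon_K$ by Eq. 28. By Lemma 2, applying $(z-M_\alpha(z))^{-1}$ multiplies their norms by at most $1/(1-\kappa)$. Therefore

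$$g_\alpha(z)=\sum_{k=0}^K\alpha^kDh_k+\epsilon_K. \tag{29}$$

*Step 4: the transposed equation.* Since $w$ has been queried, Eq. 21 and Eq. 26 give, for $k\le K$,

$$\langle w,W^TDh_k\rangle=\langle Ww,Dh_k\rangle\approx\langle w,(\Gamma^T+\tau\Gamma)Dh_k\rangle\approx\langle w,\ \omega Dh_{k-1}+\tau G^{-1}h_{k+1}\rangle.$$

Multiply by $\tau^k$ and sum over $k\le K$:

$$\langle w,W^TDy_\tau\rangle=\langle w,\ \tau\omega Dy_\tau+G^{-1}(y_\tau-h_0)\rangle+\epsilon_K=\langle w,\ zy_\tau-\delta\rangle+\epsilon_K.$$

The transpose of $D(z-W^TD)^{-1}$ is $D(z-WD)^{-1}$. Hence

$$\langle u,\overline g(z)-Dy_\tau\rangle\approx\langle w,\ \delta-(z-W^TD)y_\tau\rangle=\epsilon_K.$$

Together with Eq. 29, this gives $\langle u,\overline g(z)-g_\tau(z)\rangle=\epsilon_K$. The left-hand side does not depend on $K$, and $\|\delta\|=O_P(1)$. Letting $n\to\infty$ and then $K\to\infty$ proves the lemma. ∎

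*Proof of Theorem 2.* At $\beta=0$, the Jacobian of Eq. 12 at $s^0$ is

$$WD-I-\gamma=\tau^{-1}\big(M_\tau(1)-I\big).$$

By Lemma 4 its eigenvalues have negative real parts. So for small $\beta$ the solution converges to the fixed point given by the implicit function theorem, and

$$\frac{\partial s^\beta}{\partial\beta}\Big|_{\beta=0}=-\tau\,(I-M_\tau(1))^{-1}\delta.$$

Thus $\widehat g=g_\tau(1)$, which is nearly accessible by Lemma 4. Lemma 5, applied after normalizing $u$, gives the analogue of Eq. 10. This orthogonality extends to nearly accessible vectors, because $\|\overline g-\widehat g\|=O_P(1)$. Applying it to $u-\widehat g$ gives the analogue of Eq. 11. ∎

*Proof of Theorem 1.* Linearize Eq. 9 in $\beta$ and take Laplace transforms. For large $\lambda$, the transform of $\widehat S$ is $g_\tau(1+\lambda)$. By Eq. 4, the transform of $\overline S$ is $\overline g(1+\lambda)$.

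Choose a constant $R$ such that $\|W\|+1\le R/2$ with high probability. On this event both functions are analytic for $|z|>R$, with norm at most $2\|\delta\|/|z|$. Hence

$$\overline S_t-\widehat S_t=\frac1{2\pi i}\oint_{|z|=2R}e^{(z-1)t}\big(\overline g(z)-g_\tau(z)\big)\,dz. \tag{30}$$

Let $u$ be accessible with $\|u\|\le1$, and put

$$f_n(z)=\frac{u^T\big(\overline g(z)-g_\tau(z)\big)}{1+\|\delta\|},$$

with $f_n=0$ outside the event. These functions are analytic and uniformly bounded on $|z|>R$.

By Lemma 5, every subsequence has a further subsequence along which, almost surely, $f_n(z)\to0$ at all rational $z>R$. By Vitali's theorem, the convergence is then uniform on the circle $|z|=2R$. So the supremum of $|f_n|$ on this circle tends to $0$ in probability. Eq. 30 now gives Eq. 10, uniformly for $t$ in bounded intervals. Integrating in $t$ gives the same statement for $\overline\Theta_t-\widehat\Theta_t$.

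In the contour integral for $\widehat S_t$ or $\widehat\Theta_t$, replace $(D,\delta)$ by $(D',\delta')$ and keep the first $k_n$ Laurent coefficients of $g_\tau$. This changes the integral by $o_P(1)$. Each Laurent coefficient of $(z-M_\tau(z))^{-1}\delta'$ is obtained from the previous ones with one product by $W$. So both vectors are nearly accessible, and Eq. 11 follows as in the previous proof. ∎

## D Exact Alignments - Proof

*Proof of Theorem 3.* Take $z=1$, so that $\widetilde g=g_1(1)$ and $\widehat g=g_\tau(1)$. Replacing $(D,\delta)$ by $(D',\delta')$ changes each $(B^kr)_a$ by $o_P(1)$, and these terms are bounded by $m^{2k}O_P(1)$ uniformly in $k$. By Lemma 4 we may therefore assume again that $D$ and $\delta$ are $\mathcal G$-measurable.

Eq. 27 with $\Lambda=\Pi_aD^2$ gives

$$\|\Pi_aDh_k\|^2\approx\sum_bB_{ab}\,\|\Pi_bDh_{k-1}\|^2.$$

Hence $\|\Pi_aDh_k\|^2\approx(B^kr)_a$. By Eq. 28 and Eq. 29, for $\alpha,\alpha'\in\{\tau,1\}$,

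$$\langle g_\alpha(1),\Pi_a\,g_{\alpha'}(1)\rangle\approx Z_a\,\mathbb E\big[(\alpha\alpha')^{N_a}\big]. \tag{31}$$

In particular $\|\Pi_a\widetilde g\|^2\approx Z_a$. Given $\mathcal G$, the matrices $W$ and $W^T$ have the same law, and transposing $W$ turns $\widetilde g$ into $\overline g$. So $\|\Pi_a\overline g\|^2\approx Z_a$ as well.

The vectors $\Pi_a\widetilde g$ and $\Pi_a\widehat g$ are nearly accessible. Lemma 5 and Eq. 31 give

$$\langle\Pi_a\widetilde g,\overline g\rangle\approx Z_a\,\mathbb E[\tau^{N_a}],\qquad \langle\Pi_a\widehat g,\overline g\rangle\approx\|\Pi_a\widehat g\|^2\approx Z_a\,\mathbb E[\tau^{2N_a}].$$

Since $1/Z_a=O_P(1)$, the geometric bound above makes the law of $N_a$ tight. As $\tau>0$, all the norms involved are bounded away from $0$ in probability. Dividing by them proves Eq. 16.

For the last statement, apply Theorem 2 to $u'=\Pi_au/\|\Pi_au\|$. It gives $\langle u',\overline g\rangle\le\|\Pi_a\widehat g\|+o_P(1)$, and we divide by $\|\Pi_a\overline g\|$. ∎

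*Proof of Eq. 17.* The vector $r$ is supported on layer $0$. So $N_a$ is the length of a random path of layers from $0$ to $a$, drawn with probability proportional to the product of the entries of $B$ along it.

Cut the path at its first visits to $1,\dots,a$. The weights factorize, so the pieces are independent. The ratio $\mathbb E[\tau^{2N_a}]/\mathbb E[\tau^{N_a}]^2$ is the product of the corresponding ratios for the pieces, and each of these is at least $1$.

For $2\le j\le a$, let $T_j$ be the length of the piece from $j-1$ to $j$. This piece is a loop at $j-1$ that stays below $j$, followed by one step up. The total weight of such loops is at most $\sum_km^{2k}=1/(1-m^2)$. The empty loop has weight $1$, and the two-step loop through $j-2$ has weight at least $B_{\min}^2$. Hence

$$\operatorname{Var}(\tau^{T_j})\ge\mathbb P(T_j=1)\,\mathbb P(T_j=3)\,(\tau-\tau^3)^2\ge B_{\min}^2(1-m^2)^2\,\tau^2(1-\tau^2)^2.$$

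Since $\mathbb E[\tau^{T_j}]\le\tau$, each of these $a-1$ pieces has a ratio of at least $1+B_{\min}^2(1-m^2)^2(1-\tau^2)^2$. Taking square roots gives Eq. 17. ∎

## E Random Halting - Proof

*Proof of Theorem 4.* Here $D=I$ and $\omega=\sigma^2G$, and Eq. 8 reads $zG=1+\tau\sigma^2G^2$. Its solution is the Catalan series

$$G(z)=\sum_{j\ge0}\frac{(2j)!}{j!\,(j+1)!}\,(\tau\sigma^2)^j\,z^{-2j-1}.$$

Inverting term by term gives the expression of $\Omega_t$ in section 6. In particular $\Omega_t\ge0$, and $\int_0^\infty\Omega_t\,dt=\omega(1)$ by monotone convergence.

Define

$$\phi(\lambda)=\frac{1+\lambda}{\tau}-1-(1-\tau^2)\,\omega(1+\lambda).$$

Since $\phi(0)=\gamma$, we can write

$$\phi(\lambda)=\gamma+\frac\lambda\tau+(1-\tau^2)\int_0^\infty\big(1-e^{-\lambda y}\big)\,\Omega_y\,dy.$$

The three terms correspond to the jump to infinity, the drift and the finite jumps of the clock. Thus $\mathbb E[e^{-\lambda Y_v}]=e^{-v\phi(\lambda)}$ for $\lambda>0$.

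For large $\lambda$, Eq. 24 and Eq. 6 give

$$g_\tau(1+\lambda)=\frac1\tau\big(1+\phi(\lambda)-W\big)^{-1}\delta=\frac1\tau\int_0^\infty\mathbb E\big[e^{-\lambda Y_v}\big]\,\widetilde S_v\,dv. \tag{32}$$

After division by $\lambda$, the left-hand side is the Laplace transform of $\widehat\Theta_t$. The right-hand side becomes the Laplace transform of

$$t\mapsto\frac1\tau\int_0^\infty\mathbb P(Y_v\le t)\,\widetilde S_v\,dv=\frac1\tau\,\mathbb E\big[\widetilde\Theta_{\zeta_t}\big].$$

Both functions are continuous and grow at most exponentially, because $\zeta_t$ is $\tau$-Lipschitz in $t$. They are therefore equal, which is Eq. 18.

Finally, $\widehat g=g_\tau(1)=\tau^{-1}(1+\gamma-W)^{-1}\delta$. By Lemma 3, the eigenvalues of $W-I$ have negative real parts with high probability, so this vector equals the right-hand side of Eq. 19. ∎
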